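\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{A Sharp Convergence Condition for the Perturbed EM Algorithm and Its Application to Superiorization in Emission Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Superiorization regularizes the expectation maximization (EM) algorithm by perturbing its iterates. Luo and Zhou proved that the perturbed iteration converges under a decreasing condition which involves the unknown limit and which, as we show, forces the perturbations to be summable. In this paper we remove that condition and go beyond summability. Under positivity and vanishing of the perturbations alone, we prove that the projections of the iterates converge, and we give a necessary and sufficient condition for optimality in the limit. We then prove that the iterates themselves converge if $\sum_n\sigma_n^2<\infty$, where $\sigma_n$ is the largest net displacement that the perturbations produce on each of $n$ disjoint blocks of iterations. No consistency, uniqueness or interior solution is assumed, and the data may be perturbed as well. For every system with more than one maximum likelihood solution, no weaker bound on the numbers $\sigma_n$ suffices. Random perturbations with zero conditional means and summable variances are also admissible. Finally, we give a superiorized EM algorithm whose tests are all computable and which always converges to a maximum likelihood solution.
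\end{abstract}

\section{Introduction}

Single-photon emission computed tomography (SPECT) recovers the distribution of a radioactive tracer in the body from gamma-ray counts collected at many view angles. After discretization, the unknown image $x\in\mathbb R^N$ and the data $b\in\mathbb R^M$ are related by
\begin{equation}
Ax=b,\qquad x\ge0,
\end{equation}
where the nonnegative matrix $A=(a_{ij})$ describes the scanner and the attenuation. Noise usually makes this system inconsistent, and a small number of views makes it underdetermined.

The expectation maximization (EM) algorithm \cite{SV,VSK,CT} converges to a minimizer of the Kullback--Leibler (K-L) distance between $b$ and $Ax$, that is, to a Poisson maximum likelihood solution. It uses no prior knowledge of the image. Superiorization \cite{BDHK,CDH} supplies such knowledge by moving each iterate in a direction that reduces an objective function $\phi$, such as the total variation. To justify this procedure one has to know which perturbations preserve convergence. The usual answer for projection methods is that summable perturbations do, a property called bounded perturbation resilience; see \cite{BDHK,CDH} and, for a recent general form, \cite{BC}. Those proofs rest on Euclidean inequalities that are not available for the EM operator.

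Luo and Zhou \cite[Theorem 2.3]{LZ} proved that the perturbed EM iteration converges to a minimizer under three conditions. The perturbed images are positive, the perturbations tend to zero, and a decreasing inequality holds at every step. The last condition contains the limit of the sequence, so it can only be estimated during the computation. They also observed that it drives the perturbations to zero very quickly.

Later, Gardu\~no and Herman \cite{GH} evaluated a superiorized EM algorithm experimentally. Jin, Censor and Jiang \cite{JCJ} proved resilience to summable perturbations for projected scaled gradient methods. They assume a strongly convex objective and a summable difference between the scaled and unscaled gradients. Helou, Zibetti and Miqueles \cite{HZM} treated relaxed incremental methods whose step sizes tend to zero, with perturbations of smaller order than the step sizes. Their optimality results for the EM scaling assume strict convexity, and they modify the scaling to avoid this. Nonsummable errors were recently studied for monotone inclusions in \cite{LMT}, where Tikhonov regularization yields approximate solutions. We know of no earlier result that determines how far beyond summability the EM iterates still converge.

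In this paper we answer this question in terms of the net effect of the perturbations on blocks of iterations. Let $\sigma_n$ be the supremum of all $\delta$ such that there are $n$ disjoint blocks of consecutive iterations, on each of which the perturbations add up to a vector of norm at least $\delta$. Summable perturbations satisfy $\sigma_n=O(1/n)$. In section \ref{s2} we prove convergence under the condition $\sum_n\sigma_n^2<\infty$, characterize when the limit is a minimizer, and treat random perturbations and perturbed data. The main difficulty is that pixels may approach zero at unrelated rates, so that the EM scaling degenerates. It is overcome by lemma \ref{lift}, an estimate whose constant does not depend on the distance to the boundary of the orthant.

In section \ref{s3} we show that every sequence covered by the theorem of Luo and Zhou is covered by ours, and we present a superiorized algorithm based on the new conditions. Section \ref{s4} proves that the condition on $\sigma_n$ is sharp whenever the minimizer is not unique. Section \ref{s5} contains conclusions.

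\section{Perturbation Resilience of the EM Iteration}\label{s2}

We begin with notation. As in \cite{LZ}, we assume throughout that $b>0$, that $A\ge0$ has no zero row, and that $\sum_ia_{ij}=1$ for every $j$. We write $B=\sum_ib_i$, $d_i(x)=(Ax)_i$, and $a_j$ for the $j$th column of $A$. The maximum norm is $|\cdot|$, the Euclidean norm and its operator norm are $\|\cdot\|$, and $\mathbf 1$ is a vector of ones. Quotients of vectors are taken componentwise. The letters $C$ and $c$ denote positive constants which may change from line to line.

The K-L distance is $I(u,v)=\sum_j(u_j\ln(u_j/v_j)-u_j+v_j)$. We set
\[
L(x)=I(b,Ax),\qquad E=\operatorname*{arg\,min}_{x\ge0}L(x).
\]
For $x\ge0$ with $Ax>0$ and data $b'>0$, the EM operator is given by
\[
P_j(x;b')=x_jf_j(x;b'),\qquad f_j(x;b')=\sum_{i=1}^M\frac{a_{ij}b_i'}{d_i(x)}.
\]
We omit $b'$ when $b'=b$. The function $L$ is convex and $\partial_jL=1-f_j$. The following facts are classical \cite{VSK,CT}. The last one is proved for an arbitrary fixed point in \cite[equation (19)]{LZ}.

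\begin{Theorem}\label{classic}
Let $y,z\ge0$ with $Ay>0$ and $Az>0$.
\begin{enumerate}
\item $\sum_jP_j(y)=B$, and $P(cy)=P(y)$ for all $c>0$.
\item $I(P(y),y)\le L(y)-L(P(y))$.
\item The point $z$ is a fixed point of $P$ iff $f_j(z)=1$ on $\supp z$. It belongs to $E$ iff, in addition, $f_j(z)\le1$ for all $j$.
\item If $z$ is a fixed point and $y>0$, then $I(z,y)-I(z,P(y))\ge L(y)-L(z)$.
\end{enumerate}
\end{Theorem}

We study the perturbed EM iteration
\begin{equation}\label{pem}
y^k=x^k+e^k,\qquad x^{k+1}=P(y^k;b^k),\qquad k\ge0.
\end{equation}
The iteration of \cite{LZ} is the case $e^k=\beta_kv^k$, $b^k=b$. We write $\mathbf b=(b^k)$ for the sequence of data and define
\[
w^n=\sum_{k<n}e^k,\qquad \lambda_j=\liminf_{n\to\infty}\frac1n\sum_{k<n}\ln\frac{x_j^k}{y_j^k}.
\]
Thus $w$ is the accumulated perturbation, and $\lambda_j$ is the exponential rate at which the perturbations suppress pixel $j$.

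For a sequence of vectors $u=(u^k)$ on a finite or infinite interval of integers, put $\Delta u^k=u^{k+1}-u^k$ and $\ell(u)=\sum_k|\Delta u^k|$. We define the \emph{oscillation numbers} of $u$ and their square sum by
\[
\sigma_n(u)=\sup_{s_1\le t_1\le\dots\le s_n\le t_n}\ \min_{1\le l\le n}|u^{t_l}-u^{s_l}|,\qquad \Omega(u)=\sum_{n\ge1}\sigma_n(u)^2 .
\]
The notation $\Omega(u;T)$ refers to the restriction of $u$ to an interval $T$.

\begin{Theorem}\label{main}
Let $x^0>0$ and let $\{x^k\}$ be generated by (\ref{pem}). Suppose that
\begin{enumerate}
\item Positivity: $y^k>0$ and $b^k>0$ for all $k$.
\item Vanishing: $e^k\to0$ and $b^k\to b$.
\end{enumerate}
Then we have the following propositions.
\begin{enumerate}
\item The sequences $\{Ax^k\}$ and $\{L(x^k)\}$ converge, and every cluster point of the bounded sequence $\{x^k\}$ is a fixed point of $P$.
\item $L(x^k)\to\min_{x\ge0}L(x)$ if and only if
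\begin{equation}\label{opt}
\text{there is $x^*\in E$ such that $\lambda_j\le0$ for all $j\in\supp x^*$.}
\end{equation}
In that case all cluster points belong to $E$.
\item If $\Omega(w)<\infty$ and $\Omega(\mathbf b)<\infty$, then $\{x^k\}$ converges to a point $\hat x$. For all large $s$, with $T_s=[s,\infty)$ and $C=C(A,b)$,
\begin{equation}\label{est}
|x^s-\hat x|^2\le\Omega(x;T_s)\le C\big(|Ax^s-A\hat x|^2+\Omega(w;T_s)+\Omega(\mathbf b;T_s)\big).
\end{equation}
\item Let $b^k=b$, and let $e^k$ be random and $\mathcal F_{k+1}$-measurable for a filtration $(\mathcal F_k)$, with conditions 1 and 2 holding almost surely. If $\sum_k\mathbb E|e^k|^2<\infty$ and almost surely $\sum_k|\mathbb E(e^k\mid\mathcal F_k)|<\infty$, then $\{x^k\}$ converges almost surely.
\end{enumerate}
\end{Theorem}

We comment on the conditions before giving the proof. Positivity and vanishing correspond to the first two conditions of \cite{LZ}. Condition (\ref{opt}) holds whenever $y^k\ge(1-\theta_k)x^k$ with $\theta_k\to0$, however slowly, and this is easy to enforce. If $E$ is a single point, propositions 1 and 2 already characterize convergence to it. If $E$ is larger, the iterates may drift along $E$, and propositions 3 and 4 exclude this.

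Proposition 3 needs three lemmas. Let $\nu_u(\delta)=\#\{n:\sigma_n(u)>\delta\}$. This is the largest number of nonoverlapping intervals $[s,t]$ with $|u^t-u^s|>\delta$, where common endpoints are allowed, and
\begin{equation}\label{layer}
\Omega(u)=\int_0^\infty2\delta\,\nu_u(\delta)\,d\delta .
\end{equation}
The relation between such jump counts and interpolation is known; see \cite{MSZ}. The last item of the next lemma is a form of Young's inequality for Stieltjes sums \cite{Young}; compare \cite{Loch}.

\begin{Lemma}\label{osc}
Let $u,p,q$ be sequences on the same interval.
\begin{enumerate}
\item We have $\sum_k|\Delta u^k|^2\le\Omega(u)\le8\sum_k|u^k|^2$ and
\[
\Omega(u;[r,s])+\Omega(u;[s,t])\le\Omega(u;[r,t]).
\]
Moreover, $\Omega(u)$ is the supremum of $\Omega(u;T)$ over finite intervals $T$, and an infinite sequence with $\Omega(u)<\infty$ converges.
\item If $|u^t-u^s|\le|p^t-p^s|+|q^t-q^s|$ for all $s,t$, then $\Omega(u)\le4\Omega(p)+4\Omega(q)$. A map with Lipschitz constant $K$ multiplies $\Omega$ by at most $K^2$.
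\item $\sigma_n(p+q)\le\ell(p)/n+2\sup_k|q^k|$.
\item On a finite interval $[s,t]$, there is a finite decomposition $u=u^s+\sum_{m\ge0}h_m$ and there are numbers $\alpha_m\ge0$ such that $h_m^s=0$ and
\[
\sup_k|h_m^k|\le2\alpha_m,\qquad\ell(h_m)\le12\cdot2^m\alpha_m,\qquad\sum_m2^m\alpha_m^2\le2\Omega(u).
\]
\item For scalar sequences on $[s,t]$ and an absolute constant $C$,
\[
\Big|\sum_{k=s}^{t-1}(p^k-p^s)\Delta q^k\Big|\le C\sqrt{\Omega(p)\Omega(q)}.
\]
\end{enumerate}
\end{Lemma}

\pf An interval with increment larger than $\delta$ has an endpoint $k$ with $|u^k|>\delta/2$, and each index is an endpoint of at most two such nonoverlapping intervals. Hence
\[
\#\{k:|\Delta u^k|>\delta\}\le\nu_u(\delta)\le2\#\{k:2|u^k|>\delta\}.
\]
The count $\nu_u(\delta)$ is superadditive over adjacent intervals and is the supremum of the counts on finite subintervals. If $u$ is not a Cauchy sequence, it is infinite for all small $\delta$. So item 1 follows from (\ref{layer}). Item 2 follows from $\nu_u(\delta)\le\nu_p(\delta/2)+\nu_q(\delta/2)$ and the definition of $\sigma_n$. Among $n$ nonoverlapping intervals, one carries an increment of $p$ of norm at most $\ell(p)/n$, which gives item 3.

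For item 4 let $\alpha_m=\sigma_{2^m}(u)$. Since $\sigma_n$ is nonincreasing, $\sum_m2^m\alpha_m^2\le2\Omega(u)$. Define a step sequence $u_m$ which starts at $u^s$ and is reset to the current value of $u$ whenever that value differs from the stored one by more than $\alpha_m$. Then $\sup_k|u^k-u_m^k|\le\alpha_m$, and $u_m$ has at most $\nu_u(\alpha_m)<2^m$ jumps. In particular $u_0$ is constant, and $u_m=u$ for large $m$. The sequence $h_m=u_{m+1}-u_m$ is bounded by $2\alpha_m$ and has fewer than $3\cdot2^m$ jumps, as required.

For item 5 decompose $p$ and $q$ into pieces $h_m$ and $h_n'$, with numbers $\alpha_m$ and $\alpha_n'$. Summation by parts gives
\[
\sum_{k=s}^{t-1}h_m^k\,\Delta h_n'^{\,k}=\sum_{k=s}^{t-1}(h_n'^{\,t}-h_n'^{\,k+1})\,\Delta h_m^k .
\]
Estimating both sides, we bound the modulus of this sum by
\[
48\cdot2^{\min(m,n)}\alpha_m\alpha_n'=48\cdot2^{-|m-n|/2}(2^{m/2}\alpha_m)(2^{n/2}\alpha_n').
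\]
Convolution with $2^{-|m|/2}$ is bounded on $l^2$, so summing over $m,n$ finishes the proof.\eop

The second lemma will control the projections $Ax^k$. Its first step is a version, for simultaneous projections, of the finite length theorem of G\"unt\"urk and Thao \cite{GT}. Its second step is related to the boundedness theorem of Meshulam \cite{Mesh}; see also \cite{RC}.

\begin{Lemma}\label{lin}
Fix $g_1,\dots,g_n\in\mathbb R^M$, and let $\mathcal S$ be the set of matrices $S=\sum_j\gamma_jg_jg_j^\top$ with $\gamma_j\ge0$ and $\|S\|\le3/2$. There is a constant $C$, depending only on the $g_j$, such that every finite sequence with
\[
r^{k+1}=r^k-S_kr^k+\Delta u^k,\qquad S_k\in\mathcal S,\quad s\le k<t,
\]
satisfies $\Omega(r)\le C(|r^s|^2+\Omega(u))$.
\end{Lemma}

\pf \emph{Step 1: length.} We show by induction on $n$ that, for $u=0$,
\begin{equation}\label{length}
\sum_k\|\Delta r^k\|\le C_0\|r^s\|.
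\end{equation}
By superposition, (\ref{length}) gives the bound $C_0\|r^s\|+(1+C_0)\sum_k\|\Delta u^k\|$ for general $u$. The case $n=0$ is trivial. We may assume that the $g_j$ are unit vectors. The component of $r^s$ orthogonal to their span never moves, so we may also assume that $r^s$ lies in the span.

On the span of any subfamily $G$, the expression $\max_{j\in G}|g_j^\top r|$ is a norm. Together with the induction hypothesis, this gives $C_1\ge1$ with two properties. First, $\|r\|\le C_1\max_j|g_j^\top r|$ on the span of all the vectors. Second, for each proper subset $G$ of $\{1,\dots,n\}$, a recursion which uses only the $g_j$ with $j\in G$, starts at $r^s$, and has added terms $p^k$, has Euclidean length at most
\begin{equation}\label{ind}
C_1\Big(\max_{j\in G}|g_j^\top r^s|+\sum_k\|p^k\|\Big).
\end{equation}
Here an empty maximum is zero.

Let $r^s\ne0$ and $\epsilon_m=(4C_1)^{-m}$. One of the intervals $(\epsilon_m,\epsilon_{m-1}]$, $1\le m\le n+1$, contains none of the $n$ numbers $|g_j^\top r^s|/\|r^s\|$. For this $m$ put
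\[
R=\epsilon_{m-1}\|r^s\|,\qquad G=\{j:|g_j^\top r^s|\le\epsilon_m\|r^s\|\}.
\]
The set $G$ is proper because $C_1\epsilon_m<1$. Let $\tau$ be the first index with $\|r^\tau-r^s\|>R/2$, or $\tau=t$ if there is none. Then $|g_j^\top r^k|\ge R/2$ for $j\notin G$ and $s\le k<\tau$. Since $\|S_k\|\le3/2$,
\[
\|r^k\|^2-\|r^{k+1}\|^2\ge\tfrac12(r^k)^\top S_kr^k=\tfrac12\sum_j\gamma_j^k(g_j^\top r^k)^2 .
\]
Therefore the terms $p^k=-\sum_{j\notin G}\gamma_j^kg_jg_j^\top r^k$ satisfy
\[
\sum_{k=s}^{\tau-1}\|p^k\|\le\frac4R(\|r^s\|^2-\|r^\tau\|^2)\le\frac8{\epsilon_n}(\|r^s\|-\|r^\tau\|).
\]
Removing these terms from $S_k$ does not increase its norm. By (\ref{ind}), the length $\ell_0$ of $r$ on $[s,\tau]$ satisfies
\[
\ell_0\le R/4+8C_1\epsilon_n^{-1}(\|r^s\|-\|r^\tau\|).
\]
If $\|r^\tau-r^s\|>R/2$, then $R/4<\ell_0/2$, and so $\ell_0\le16C_1\epsilon_n^{-1}(\|r^s\|-\|r^\tau\|)$. We restart at $\tau$ and continue until the index $t$ or the zero vector is reached. The bounds telescope, and only the last segment can retain the term $R/4$. This proves (\ref{length}) with $C_0=16C_1/\epsilon_n+1/4$.

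\emph{Step 2: supremum.} Let $r^s=u^s=0$. Fix an index $l$ and a unit vector $\xi^l$, and define $\xi^k=\xi^{k+1}-S_k\xi^{k+1}$ for $s\le k<l$. The matrices $S_k$ are symmetric, so
\[
(\xi^{k+1})^\top(r^{k+1}-u^{k+1})=(\xi^k)^\top(r^k-u^k)-(\Delta\xi^k)^\top u^k .
\]
We sum over $k$ and apply (\ref{length}) to $\xi$ in reversed time. This gives $\sup_k\|r^k\|\le(1+C_0)\sup_k\|u^k\|$.

\emph{Step 3: interpolation.} Decompose $u$ by lemma \ref{osc}(4). Then $r=r_*+\sum_lr_l$, where $r_*$ starts at $r^s$ without input, and $r_l$ starts at zero with input $h_l$. By steps 1 and 2,
\[
\ell(r_*)\le C|r^s|,\qquad\ell(r_l)\le C2^l\alpha_l,\qquad\sup_k|r_l^k|\le C\alpha_l .
\]
Lemma \ref{osc}(3), with $q=\sum_{l\ge m}r_l$, yields
\[
2^{m/2}\sigma_{2^m}(r)\le C2^{-m/2}|r^s|+C\sum_l2^{-|m-l|/2}\,2^{l/2}\alpha_l .
\]
Since $\Omega(r)\le\sum_m2^m\sigma_{2^m}(r)^2$, taking $l^2$ norms in $m$ proves the lemma.\eop

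The third lemma passes from the projections back to the image. It holds for arbitrary vectors $\rho^k$ and needs no positive lower bound on the pixels.

\begin{Lemma}\label{lift}
There is a constant $C=C(A)$ with the following property. If $y^k>0$ on a finite interval $[s_0,t_0]$ and
\begin{equation}\label{scaled}
\Delta y^k=\Delta w^k+\diag(y^k)A^\top\rho^k
\end{equation}
for some vectors $w^k\in\mathbb R^N$ and $\rho^k\in\mathbb R^M$, then $\Omega(y)\le C(\Omega(w)+\Omega(Ay))$.
\end{Lemma}

\pf Put $u^k=(w^k,Ay^k)$. By lemma \ref{osc}(2) it suffices to prove $\Omega(y)\le C\Omega(u)$. All constants below depend only on $A$.

\emph{Step 1: a kernel vector with prescribed signs.} There is $\kappa\in(0,1]$ such that every $h\ne0$ with $|Ah|\le\kappa|h|$ admits a nonzero $g\in\ker A$ with
\begin{equation}\label{sign}
\kappa\le|g_j|\le1,\qquad g_jh_j>0,\qquad|h_j|\ge\kappa|h|\qquad(j\in\supp g).
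\end{equation}
Otherwise, take a counterexample $h_n$ with $|h_n|=1$ for each $\kappa=1/n$. A subsequence converges to some $g\in\ker A$ with $|g|=1$. This $g$ satisfies (\ref{sign}) for all late terms of the subsequence, a contradiction.

If $h=\diag(y)A^\top\rho$ with $y>0$, then $\sum_jg_jh_j/y_j=0$ for all $g\in\ker A$, which rules out (\ref{sign}). Thus $|h|\le|Ah|/\kappa$. (This is the bound on scaled pseudoinverses of Stewart and Todd \cite{Stewart,Todd}.) Applying it to $h=\Delta y^k-\Delta w^k$, we get
\begin{equation}\label{step}
|\Delta y^k|\le C_1|\Delta u^k| .
\end{equation}

\emph{Step 2: the cost of one displacement.} Let $\eta>0$ be a small constant, to be fixed below. Suppose that $\delta>0$ and that an interval $[s,t]$ satisfies
\begin{equation}\label{quiet}
|y^t-y^s|>\delta,\qquad|u^l-u^k|\le\eta\delta\quad\text{for all }k,l\in[s,t].
\end{equation}
The $N+1$ intervals $[\kappa R,4R)$ with $R=\delta(\kappa/4)^i$, $0\le i\le N$, are disjoint. Choose $R$ among these values so that no $y_j^s$ lies in $[\kappa R,4R)$. Set
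\[
K=5/\kappa,\qquad c_0=\tfrac12\exp\big(-(1+N\ln K)/\kappa\big).
\]
Since $R\ge\delta(\kappa/4)^N$, we can take $\eta$ so small that $\eta\delta\le\kappa R$ and $C_1\eta\delta\le c_0\kappa R$. By (\ref{step}), every step of $y$ in $[s,t]$ then has norm at most $c_0\kappa R\le R$.

Let $\tau\le t$ be the first index after $s$ with $|y^\tau-y^s|>R$. Then $|y^k-y^s|\le2R$ on $[s,\tau]$. The vector $h=y^\tau-y^s$ satisfies $|Ah|\le\kappa|h|$. Take $g$ as in (\ref{sign}) and let $G=\supp g$. If $g_j>0$, then $y_j^\tau\ge h_j\ge\kappa R$. If $g_j<0$, then $y_j^s\ge|h_j|\ge\kappa R$, hence $y_j^s\ge4R$ by the choice of $R$, and
\begin{equation}\label{neg}
y_j^k\ge y_j^s/2\ge\max\{2R,\,y_j^\tau/2\}\qquad(g_j<0,\ s\le k\le\tau).
\end{equation}
In both cases,
\begin{equation}\label{upper}
y_j^\tau\ge\kappa R,\qquad y_j^k\le y_j^\tau+4R\le Ky_j^\tau\qquad(j\in G,\ s\le k\le\tau).
\end{equation}

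Let $\bar y=\min_{j\in G}y_j^\tau$, attained at $j_0$, and define
\[
H(y)=\sum_{j\in G}g_j\ln\frac{y_j}{y_j^\tau},\qquad\omega=\frac{\kappa^2R}{K\bar y}\le1 .
\]
All terms of $H(y^s)$ are negative by (\ref{sign}). The term $j_0$ is at most $-\omega$ by (\ref{sign}), (\ref{upper}) and the mean value theorem. Let $s'$ be the last index in $[s,\tau)$ with $H(y^{s'})\le-\omega$, and put $T=[s',\tau]$.

For $s'<k\le\tau$ we have $H(y^k)>-1$, while each term of $H(y^k)$ is at most $\ln K$ by (\ref{neg}) and (\ref{upper}). So each term is at least $-1-N\ln K$. This gives $y_j^k\ge2c_0y_j^\tau$ when $g_j>0$, and (\ref{neg}) gives the same bound when $g_j<0$. One step changes $y_j$ by at most $c_0\kappa R\le c_0y_j^\tau$, so we can include $k=s'$ and obtain
\begin{equation}\label{comp}
y_j^k\ge c_0\bar y\quad(j\in G),\qquad c_1\delta\le y_{j_0}^k\le K\bar y\qquad\text{for all }k\in T,
\end{equation}
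where $c_1=c_0\kappa(\kappa/4)^N$.

Because $Ag=0$, the last term of (\ref{scaled}) does not change $H$ to first order. Taylor's formula and (\ref{comp}) give
\[
\omega\le H(y^\tau)-H(y^{s'})\le\sum_{j\in G}g_j\sum_{k=s'}^{\tau-1}\frac{\Delta w_j^k}{y_j^k}+\frac C{\bar y^2}\sum_{k=s'}^{\tau-1}|\Delta y^k|^2 .
\]
To the first sum we apply lemma \ref{osc}(5) with $p=1/y_j$ and $q=w_j$, using $\Omega(1/y_j;T)\le(c_0\bar y)^{-4}\Omega(y;T)$ and $|w^\tau-w^{s'}|\le\eta\delta$. To the second we apply (\ref{step}), the Cauchy--Schwarz inequality and lemma \ref{osc}(1). The result is
\[
\frac{\kappa^2R}{K\bar y}\le\frac{N\eta\delta}{c_0\bar y}+\frac C{\bar y^2}\sqrt{\Omega(y;T)\Omega(u;T)} .
\]
We now fix $\eta$, requiring in addition that $N\eta/c_0\le\kappa^2(\kappa/4)^N/(2K)$. Then
\begin{equation}\label{cost}
\delta\le\frac C{\bar y}\sqrt{\Omega(y;T)\Omega(u;T)} .
\end{equation}

\emph{Step 3: summation over all scales.} For $\epsilon>0$ define
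\[
F(k)=\epsilon\,\Omega(y;[s_0,k])+\epsilon^{-1}\Omega(u;[s_0,k]),\qquad\mu_k=F(k+1)-F(k)\ge0 .
\]
By superadditivity, the square root in (\ref{cost}) is at most $\sum_{k=s'}^{\tau-1}\mu_k$. In view of (\ref{comp}), every interval satisfying (\ref{quiet}) therefore satisfies
\[
\delta\le C\sum_{k=s}^{t-1}\mu_k\psi_k(\delta),\qquad\text{where}\quad\psi_k(\delta)=\sum_{j:\ y_j^k\ge c_1\delta}\frac1{y_j^k}.
\]
Take $\nu_y(\delta)$ nonoverlapping intervals on which the increment of $y$ exceeds $\delta$. At most $\nu_u(\eta\delta)$ of them violate (\ref{quiet}). Adding the last inequality over the others gives
\[
\delta\,\nu_y(\delta)\le\delta\,\nu_u(\eta\delta)+C\sum_{k=s_0}^{t_0-1}\mu_k\psi_k(\delta).
\]
Whatever the sizes of the pixels, $\int_0^\infty\psi_k(\delta)\,d\delta=N/c_1$. Hence (\ref{layer}) yields
\[
\Omega(y)\le\eta^{-2}\Omega(u)+C\big(\epsilon\,\Omega(y)+\epsilon^{-1}\Omega(u)\big),
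\]
with $C$ independent of $\epsilon$. The interval is finite, so $\Omega(y)<\infty$, and the choice $\epsilon=1/(2C)$ completes the proof.\eop

\noindent{\bf Proof of theorem \ref{main}:} We take the four propositions in order and write $f_j^k=f_j(y^k;b^k)$.

\medskip\noindent{\bf 1. Proof of proposition 1:}
We use an argument on finitely many critical values that is familiar from stochastic approximation \cite{Benaim}. Let $a$ be the smallest positive entry of $A$. We have $\sum_jP_j(y;b')=\sum_ib_i'$ and
\[
d_i(P(y;b'))\ge\sum_j\frac{a_{ij}^2y_jb_i'}{d_i(y)}\ge ab_i' .
\]
Hence, for large $k$, both $x^k$ and $y^k$ lie in the compact convex set
\[
\mathcal K=\Big\{x\ge0:\ \sum_jx_j\le2B,\ Ax\ge ab/2\Big\},
\]
which $P$ maps into itself. By uniform continuity, $x^{k+1}-P(x^k)\to0$. The function $D=L-L\circ P$ is continuous on $\mathcal K$. By theorem \ref{classic}(2) it is nonnegative and vanishes exactly at the fixed points. Moreover,
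\begin{equation}\label{desc}
L(x^{k+1})=L(x^k)-D(x^k)+o(1).
\end{equation}

A fixed point $z$ minimizes $L$ among the nonnegative vectors supported in $\supp z$. Since $I(b,\cdot)$ is strictly convex, $Az$ is determined by $\supp z$. So $Az$ and $L(z)$ take only finitely many values on the fixed points.

Suppose that $\liminf L(x^k)<\limsup L(x^k)$. Choose $\alpha<\alpha'$ strictly between these numbers so that $[\alpha,\alpha']$ contains no value of $L$ at a fixed point. Then $D\ge c>0$ on $\{x\in\mathcal K:\alpha\le L(x)\le\alpha'\}$. For large $k$, (\ref{desc}) shows that $L(x^k)\le\alpha'$ implies $L(x^{k+1})\le\alpha'$, both when $L(x^k)<\alpha$ and when $L(x^k)\ge\alpha$. This contradicts $\limsup L(x^k)>\alpha'$.

Thus $L(x^k)$ converges and $D(x^k)\to0$. All cluster points are therefore fixed points, and $x^{k+1}-x^k\to0$. The bounded sequence $\{Ax^k\}$ has finitely many cluster points and its steps tend to zero, so it converges to some $\hat d>0$. For later use, note that
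\[
f_j^k\to\hat f_j:=\sum_ia_{ij}b_i/\hat d_i>0,\qquad\sum_i\hat d_i=B .
\]
Every cluster point $z$ has $f_j(z)=\hat f_j$. In particular, $x_j^k\to0$ if $\hat f_j\ne1$.

\medskip\noindent{\bf 2. Proof of proposition 2:}
Iteration (\ref{pem}) gives
\[
\sum_{k<n}\ln\frac{x_j^k}{y_j^k}=\ln x_j^0-\ln x_j^n+\sum_{k<n}\ln f_j^k ,
\]
and hence $\lambda_j=\ln\hat f_j-\limsup_n\frac1n\ln x_j^n$. As $\{x^n\}$ is bounded, $\lambda_j\ge\ln\hat f_j$, with equality if $x_j^n\not\to0$.

Let $z$ be a cluster point. Convexity and $(\hat f_j-1)z_j=0$ give
\begin{equation}\label{conv}
L(z)-L(x)\le\sum_j(\hat f_j-1)x_j\qquad(x\ge0).
\end{equation}
If (\ref{opt}) holds, then $\hat f_j\le1$ on $\supp x^*$, and (\ref{conv}) with $x=x^*$ shows that $z\in E$. Conversely, if $L(x^k)$ tends to the minimum, then $z\in E$ and $\lambda_j=\ln\hat f_j=0$ on $\supp z$. So (\ref{opt}) holds with $x^*=z$.

\medskip\noindent{\bf 3. Proof of proposition 3:}
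The constants below depend on $A$, $b$ and $\hat d$. Since $\hat d$ has finitely many possible values, they can be chosen to depend on $A$ and $b$ only. Let $s$ be large and put
\[
d^k=Ay^k,\qquad J=\{j:\hat f_j=1\},\qquad\mathcal E=|d^s-\hat d|^2+\Omega(w;T_s)+\Omega(\mathbf b;T_s).
\]
Then $|b^s-b|^2\le\mathcal E$ and $\sum_{k\ge s}|e^k|^2\le\mathcal E$. The perturbed images satisfy
\begin{equation}\label{yrec}
y_j^{k+1}=f_j^ky_j^k+e_j^{k+1}.
\end{equation}

\emph{Pixels outside $J$.} There is $\theta<1$ such that, for $k\ge s$, we have $f_j^k\ge1/\theta$ if $\hat f_j>1$ and $f_j^k\le\theta$ if $\hat f_j<1$. Iterating (\ref{yrec}), and using the boundedness of $y$ in the first case, we find
\begin{align*}
y_j^k&\le\sum_{l>k}\theta^{l-k}|e^l|&&(\hat f_j>1),\\
y_j^k&\le\theta^{k-s}y_j^s+\sum_{s<l\le k}\theta^{k-l}|e^l|&&(\hat f_j<1).
\end{align*}
In the first case $y_j^s\le C\sqrt{\mathcal E}$. The identity
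\[
\sum_j(1-\hat f_j)y_j^s=\sum_i(1-b_i/\hat d_i)(d_i^s-\hat d_i)
\]
then gives the same bound in the second case. Convolution with a geometric sequence is bounded on $l^2$, so
\begin{equation}\label{outside}
\Omega(y_j;T_s)\le8\sum_{k\ge s}(y_j^k)^2\le C\mathcal E\qquad(j\notin J).
\end{equation}

\emph{Projections.} Let $\Lambda=\diag(\sqrt{b_i}/\hat d_i)$ and $r^k=\Lambda^{-1}(b/\hat d-b^k/d^k)$. For $j\in J$ we have exactly $f_j^k-1=-(\Lambda a_j)^\top r^k$. Hence (\ref{yrec}) gives $\Lambda\Delta d^k=-S_kr^k+\Delta p^k$, where
\[
S_k=\sum_{j\in J}y_j^k(\Lambda a_j)(\Lambda a_j)^\top,\qquad p^k=\sum_{j\in J}w_j^{k+1}\Lambda a_j+\sum_{j\notin J}y_j^k\Lambda a_j .
\]
We have $|r^s|^2\le C\mathcal E$, and $\Omega(p;T_s)\le C\mathcal E$ by (\ref{outside}). The Cauchy--Schwarz inequality gives $((\Lambda a_j)^\top\xi)^2\le\hat f_j\sum_ia_{ij}\xi_i^2/\hat d_i$. Therefore, for large $k$,
\[
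\xi^\top S_k\xi\le\sum_i\frac{d_i^k}{\hat d_i}\,\xi_i^2\le\frac32\|\xi\|^2 .
\]

The remainder $q^k=r^k-\Lambda(d^k-\hat d)$ is a smooth function of $(d^k,b^k)$, and its derivative in the first argument vanishes at $(\hat d,b)$. So, for any $\epsilon>0$ and all sufficiently large $s$,
\[
|q^l-q^k|\le\epsilon|d^l-d^k|+C|b^l-b^k|\qquad(k,l\ge s).
\]
Now $r^{k+1}=r^k-S_kr^k+\Delta(p+q)^k$, and lemma \ref{lin} applies to the vectors $\Lambda a_j$, $j\in J$. On each finite interval $T=[s,t]$ we obtain
\[
\Omega(d;T)\le C\big(\Omega(r;T)+\Omega(q;T)\big)\le C\mathcal E+C\epsilon^2\Omega(d;T),
\]
with $C$ independent of $\epsilon$, $s$ and $t$. Fixing $\epsilon$ with $C\epsilon^2\le1/2$, we conclude that $\Omega(d;T)\le C\mathcal E$.

\emph{Images.} The columns of $A$ sum to one, so (\ref{yrec}) can be written as
\[
\Delta y^k=\Delta w^{k+1}+\diag(y^k)A^\top(b^k/d^k-\mathbf 1).
\]
Lemma \ref{lift} gives $\Omega(y;T)\le C\mathcal E$, and we let $t\to\infty$. Since $x^k=y^k-e^k$, lemma \ref{osc} gives $\Omega(x;T_s)\le C\mathcal E<\infty$. Thus $x^k$ converges to some $\hat x$, and $|x^s-\hat x|^2\le\Omega(x;T_s)$. Finally, $|d^s-\hat d|\le|Ax^s-A\hat x|+C|e^s|$, which proves (\ref{est}).

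\medskip\noindent{\bf 4. Proof of proposition 4:}
This is a localized argument of the almost supermartingale type \cite{RS}. If $\xi_k$ is $\mathcal F_k$-measurable and uniformly bounded, then the partial sums of $\sum_k\xi_k(e_j^k-\mathbb E(e_j^k\mid\mathcal F_k))$ form an $L^2$-bounded martingale. Hence $\sum_k\xi_ke_j^k$ converges almost surely. We fix an outcome for which conditions 1 and 2 hold and the countably many series
\[
\sum_k|e^k|^2,\qquad\sum_ke_j^k,\qquad\sum_k\frac{e_j^k}{\max\{x_j^k,1/m\}}\qquad(1\le j\le N,\ m\ge1)
\]
converge. Let $z$ be a cluster point, let $U=\{j:\hat f_j>1\}$, and define
\[
V(x)=I(z,x)-2\sum_{j\in U}x_j .
\]
For large $k$, theorem \ref{classic}(4) and (\ref{conv}) give
\[
I(z,x^{k+1})-I(z,y^k)\le\sum_{j\in U}(\hat f_j-1)y_j^k\le2\sum_{j\in U}(f_j^k-1)y_j^k ,
\]
that is, $V(x^{k+1})\le V(y^k)$.

Choose an integer $m$ and $\epsilon_0>0$ such that $I(z,x)\le\epsilon_0$ implies $x_j\ge1/m$ on $\supp z$. If $I(z,x^k)\le\epsilon_0$ and $|e^k|\le1/(2m)$, the inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ gives $V(y^k)-V(x^k)\le\zeta_k$, where
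\[
\zeta_k=\sum_je_j^k-2\sum_{j\in U}e_j^k-\sum_j\frac{z_je_j^k}{\max\{x_j^k,1/m\}}+Bm^2|e^k|^2 .
\]
The series $\sum_k\zeta_k$ converges, and $x_j^k\to0$ for $j\in U$. Given $0<\epsilon\le\epsilon_0/3$, we can thus choose a large $s$ with $I(z,x^s)\le\epsilon$ and
\[
\sum_{l=s}^{k-1}\zeta_l\le\epsilon,\qquad2\sum_{j\in U}x_j^k\le\epsilon\qquad(k\ge s).
\]
By induction on $k\ge s$, we get $V(x^k)\le2\epsilon$ and $I(z,x^k)\le3\epsilon$. Hence $I(z,x^k)\to0$ and $x^k\to z$.\eop

\section{Superiorization of the EM Algorithm}\label{s3}

In this section $b^k=b$. We first list some admissible perturbations. Recall that $w$ has finite $p$-variation if the sums $\sum_l|w^{t_{l+1}}-w^{t_l}|^p$ are bounded over all $t_1<t_2<\cdots$.

\begin{Corollary}\label{classes}
Assume positivity, and suppose that $\{e^k\}$ is a finite sum of sequences of the following kinds:
\begin{enumerate}
\item sequences whose partial sums have finite $p$-variation for some $1\le p<2$, in particular absolutely summable sequences;
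\item sequences $\beta_kv^k$, where $\beta_k\ge0$ is nonincreasing, $\sum_k\beta_k^2<\infty$, and the partial sums of $\{v^k\}$ are bounded.
\end{enumerate}
Then $\{x^k\}$ converges, and its limit belongs to $E$ iff (\ref{opt}) holds.
\end{Corollary}

\pf For the first kind, $\sigma_n(w)\le Cn^{-1/p}$. For the second, Abel summation gives $|w^t-w^s|\le C\beta_s$ for $t>s$. The last of $n$ nonoverlapping nondegenerate intervals starts at an index $s\ge n-1$, so $\sigma_n(w)\le C\beta_{n-1}$. By lemma \ref{osc}, a finite sum of such sequences has $\Omega(w)<\infty$ and $e^k\to0$. Now apply theorem \ref{main}.\eop

Next we compare theorem \ref{main} with \cite[Theorem 2.3]{LZ}. Let $S_k^\pm=\{j:\pm e_j^k>0\}$ and
\[
\theta_k^-=\max_{j\in S_k^-}\frac{-e_j^k}{y_j^k},\qquad\theta_k^+=\min_{j\in S_k^+}\frac{e_j^k}{y_j^k},
\]
with the value zero for an empty set. The decreasing condition of that theorem is
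\begin{equation}\label{lz}
\theta_k^-B_k^--\theta_k^+B_k^++\sum_je_j^k<L(y^k)-L(x^{k+1}),
\end{equation}
where $\hat x$ is the limit of $\{x^k\}$, $\rho>0$ is fixed, and
\[
B_k^-=\max\Big\{\rho+\sum_{S_k^-}x_j^{k+1},\sum_{S_k^-}\hat x_j\Big\},\qquad B_k^+=\min\Big\{\sum_{S_k^+}x_j^{k+1},\sum_{S_k^+}\hat x_j\Big\}.
\]

\begin{Theorem}\label{compare}
Assume positivity and vanishing, and suppose that $x^k\to\hat x$ and that (\ref{lz}) holds for all $k$. Then $\lambda_j\le0$ for all $j$, and $\sum_k|e^k|<\infty$. Thus every sequence covered by \cite[Theorem 2.3]{LZ} satisfies (\ref{opt}) and falls under the case $p=1$ of corollary \ref{classes}.
\end{Theorem}

\pf Let $k$ be large and $\delta_k=L(x^k)-L(x^{k+1})$. Strong convexity of $I(b,\cdot)$ on $A\mathcal K$ gives
\[
L(x^k)-L(y^k)\ge\sum_j(f_j^k-1)e_j^k+c|Ae^k|^2 .
\]
Put $\theta_k=\theta_k^+$ if $S_k^+$ meets $\supp\hat x$. Otherwise $B_k^+=0$, and we put $\theta_k=0$. Adding (\ref{lz}) and using $x_j^{k+1}=f_j^ky_j^k$, we obtain
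\begin{equation}\label{slack}
\delta_k\ge\rho\,\theta_k^-+\sum_{j\in S_k^+}f_j^k(e_j^k-\theta_ky_j^k)+c|Ae^k|^2 .
\end{equation}
All terms on the right are nonnegative, so $\sum_k\delta_k<\infty$ and $\theta_k^-\to0$. Since $\ln(x_j^k/y_j^k)\le\theta_k^-$, we have $\lambda_j\le0$.

The numbers $f_j^k$ are bounded above and away from zero. By (\ref{slack}), $e_j^k=\theta_ky_j^k+O(\delta_k)$ on $S_k^+$, and $e_j^k=O(\delta_k)$ elsewhere. Also $\sum_je_j^k=\sum_i(Ae^k)_i=O(\sqrt{\delta_k})$. If $\theta_k>0$, then $\sum_{S_k^+}y_j^k\ge c$. It follows that $\theta_k\le C\sqrt{\delta_k}$ and $|e^k|\le C\sqrt{\delta_k}$.

Let $G_k=\sum_jy_j^k(1-f_j^k)^2$. Theorem \ref{classic}(2), convexity and the Cauchy--Schwarz inequality give
\[
cG_k\le I(x^{k+1},y^k)\le\delta_k+\sum_j(1-f_j^k)e_j^k\le C\delta_k+C\sqrt{\delta_kG_k},
\]
so $G_k\le C\delta_k$.

We finish with a standard use of the \L ojasiewicz inequality \cite{Loj,AMA}. It states that a function $F$ which is real analytic near $u_0$ satisfies $|F(u)-F(u_0)|^\alpha\le C\|\nabla F(u)\|$ near $u_0$, for some $\alpha\in[1/2,1)$. Take $F(u)=L(u_1^2,\dots,u_N^2)$ and $u_0=\sqrt{\hat x}$, so that $\|\nabla F(\sqrt{y^k})\|^2=4G_k$. Put $R_k=L(x^k)-L(\hat x)\ge0$. Since $R_{k+1}\le L(y^k)-L(\hat x)$, we get $R_k^\alpha\le R_{k+1}^\alpha+\delta_k^\alpha\le C\sqrt{\delta_k}$. When $\delta_k>0$, it follows that
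\[
\sqrt{\delta_k}\le C\delta_kR_k^{-\alpha}\le C(R_k^{1-\alpha}-R_{k+1}^{1-\alpha}).
\]
Summing over $k$ proves that $\sum_k|e^k|<\infty$.\eop

Algorithm \ref{alg} is a $\phi$-superiorization based on theorem \ref{main}. A vector $v$ is called nonascending for $\phi$ at $x$ if $\phi(x+\beta v)\le\phi(x)$ for all small $\beta\ge0$. The zero vector is always nonascending.

\begin{algorithm}[h]
\caption{$\phi$-superiorization with an oscillation budget}\label{alg}
\begin{algorithmic}
\STATE Choose $x^0>0$, $\bar\beta>0$, $0<\gamma<1$, numbers $\theta_k\in(0,1)$ with $\theta_k\to0$, and a bounded sequence $0=\Gamma_0<\Gamma_1<\cdots$. Set $w^0=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Choose a nonascending vector $v^k$ for $\phi$ at $x^k$, and set $\beta=\bar\beta$.
\REPEAT
\STATE $y_j^k=\max\{x_j^k+\beta v_j^k,\ (1-\theta_k)x_j^k\}$ for all $j$.
\STATE $w^{k+1}=w^k+y^k-x^k$, \ $\beta=\gamma\beta$.
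\UNTIL{$\phi(y^k)\le\phi(x^k)$ and $\Omega(w;[0,k+1])\le\Gamma_{k+1}$}
\STATE $x^{k+1}=P(y^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Corollary}
Every inner loop of algorithm \ref{alg} terminates, and $\{x^k\}$ converges to a point of $E$.
\end{Corollary}

\pf For small $\beta$ we have $y^k=x^k+\beta v^k$, and the first test holds. The quantity $\Omega$ depends continuously on a finite sequence and is unchanged when the last term is repeated. So, as $\beta\to0$, $\Omega(w;[0,k+1])$ tends to $\Omega(w;[0,k])\le\Gamma_k<\Gamma_{k+1}$, and the second test holds too. Consequently $\Omega(w)\le\sup_k\Gamma_k<\infty$, which implies $e^k\to0$. The bound $y^k\ge(1-\theta_k)x^k$ gives positivity and (\ref{opt}). Theorem \ref{main} now applies.\eop

The second test uses only past perturbations and needs no multiplication by $A$. Writing $\sigma_{n,t}$ for the oscillation numbers of $w$ on $[0,t]$, with $\sigma_{0,t}=\infty$ and $\sigma_{n,t}=0$ for $n>t$, we have
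\[
\sigma_{n,t}=\max\Big\{\sigma_{n,t-1},\ \max_{s<t}\min\{\sigma_{n-1,s},|w^t-w^s|\}\Big\}.
\]
If the earlier values are stored, one test at iteration $k$ takes $O(kN+k^2)$ operations.

\begin{Remark}
The convergence of Algorithm 2 of \cite{LZ} was left open there. That algorithm accepts only steps that decrease $L$, and multiplies $\beta_k$ by $\gamma$ whenever the relative decrease falls below a fixed threshold. If $\min L>0$, the relative decrease tends to zero, so eventually $\beta_{k+1}\le\gamma\beta_k$. For inconsistent data and bounded directions, corollary \ref{classes} therefore shows that it converges, with limit in $E$ exactly when (\ref{opt}) holds.
\end{Remark}

\section{Examples and Sharpness Results}\label{s4}

We give four examples. The first two prove the following theorem, the third concerns condition (\ref{opt}), and the fourth applies theorem \ref{main} to perturbed data.

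\begin{Theorem}\label{sharp}
Let $A$ and $b$ be any system for which $E$ has more than one point, and let $b^k=b$. For each of the following requirements there is a divergent sequence (\ref{pem}) which meets it, satisfies positivity and vanishing, and has $L(x^k)\to\min L$.
\begin{enumerate}
\item $\sigma_n(w)\le\tau_n$ for all $n$, where $\{\tau_n\}$ is any prescribed positive nonincreasing sequence with $\sum_n\tau_n^2=\infty$.
\item $w$ has finite $2$-variation, and $\sum_k|e^k|^r<\infty$ for every $r>1$.
\end{enumerate}
\end{Theorem}

Thus, for every such system, a bound $\sigma_n(w)\le\tau_n$ guarantees convergence if and only if $\sum_n\tau_n^2<\infty$. Also, corollary \ref{classes} fails for $p=2$.

Both examples use the same construction. Take $z\pm g\in E$ with $g\ne0$. For numbers $t_k\in[-1,1]$ and $c_k>0$, put $\bar x^k=z+t_kg\in E$ and $\bar y^k=c_k\bar x^{k+1}$. By theorem \ref{classic}, $P(\bar y^k)=\bar x^{k+1}$. So $\{\bar x^k\}$ obeys (\ref{pem}) with the perturbations
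\begin{equation}\label{ideal}
\bar e^k=(c_k-1)z+(c_kt_{k+1}-t_k)g ,
\end{equation}
whose partial sums we denote by $\bar w^k$. These images may have zero pixels. To restore positivity, take small numbers $\eta_k>0$ and set
\[
x^0=\bar x^0+\eta_{-1}\mathbf 1,\qquad y^k=\bar y^k+\eta_k\mathbf 1,\qquad x^{k+1}=P(y^k),\qquad e^k=y^k-x^k .
\]
By continuity of $P$, we can make $|x^k-\bar x^k|$ and $|e^k-\bar e^k|$ smaller than any prescribed positive tolerances. If the tolerances tend to zero, then $L(x^k)\to\min L$, and $\{x^k\}$ diverges whenever $\{t_k\}$ does.

\medskip\noindent{\bf Example 1: proof of theorem \ref{sharp}(1)}

We may assume $\tau_n\to0$, because otherwise we can replace $\tau_n$ by a small multiple of $n^{-1/2}$. Put $C_2=|z|+2|g|$ and $\epsilon_m=\min\{1/4,\ \tau_{4m+4}/(4C_2)\}$ for $m\ge0$. By monotonicity, $\sum_m\epsilon_m^2=\infty$.

Start at $t_0=0$. For the steps $k=4m,\dots,4m+3$, write $\epsilon=\epsilon_m$ and $x=\bar x^{4m}$, choose a sign $\chi=\pm1$, and use the following values.
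\[
\begin{array}{c|cccc}
k&4m&4m+1&4m+2&4m+3\\\hline
c_k&1+\epsilon&1&1-\epsilon&1\\
t_{k+1}-t_k&0&\chi\epsilon&0&\chi(\epsilon^2-\epsilon)\\
\bar e^k&\epsilon x&\chi\epsilon g&-\epsilon(x+\chi\epsilon g)&\chi(\epsilon^2-\epsilon)g
\end{array}
\]
The four perturbations add up to zero, but $t_{4m+4}=t_{4m}+\chi\epsilon_m^2$. Take $\chi=1$ until $t_{4m}\ge1/4$, then $\chi=-1$ until $t_{4m}\le-1/4$, and repeat. Every phase ends because $\sum_m\epsilon_m^2=\infty$. So $\{t_k\}$ stays in $[-1,1]$ and diverges.

For $4m\le k\le4m+3$ we have $|\bar w^k|\le C_2\epsilon_m\le\tau_{k+1}/4$. With the tolerances $2^{-k-2}\tau_{k+1}$, we get $|w^t-w^s|\le\tau_{s+1}$ for all $t>s$. Hence $e^k\to0$ and $\sigma_n(w)\le\tau_n$.\eop

\noindent{\bf Example 2: proof of theorem \ref{sharp}(2)}

Given real sequences with $p_0=q_0=0$ and $|p_k|,|q_k|\le1/10$, define
\[
Z_k=\sum_{l<k}p_l\Delta q_l,\qquad c_k=\frac{1+p_{k+1}}{1+p_k},\qquad t_k=\frac{q_k+Z_k}{1+p_k}.
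\]
If $|Z_k|\le1/2$, then $|t_k|\le1$, and (\ref{ideal}) becomes
\begin{equation}\label{ideal2}
\bar e^k=\frac{\Delta p_k}{1+p_k}\,z+\Delta q_k\,g .
\end{equation}
We use lacunary loops of the kind that goes back to Young \cite{Young}. For $0\le\vartheta\le2\pi$ let
\[
p(\vartheta)=\frac1{4\sqrt n}\sum_{l=1}^n\frac{\sin2^l\vartheta}{2^{l/2}},\qquad q(\vartheta)=\pm\frac1{4\sqrt n}\sum_{l=1}^n\frac{1-\cos2^l\vartheta}{2^{l/2}} .
\]
Both functions vanish at the endpoints. Since $\sum_l2^{-l/2}\min\{2,2^lh\}\le C\sqrt h$, they are H\"older continuous with exponent $1/2$ and constant $Cn^{-1/2}$. Their suprema and $2$-variation seminorms are thus $O(n^{-1/2})$.

The integral of $\sin(2^lu)\sin(2^{l'}u)$ over $[0,\vartheta]$ is $\vartheta/2+O(2^{-l})$ if $l=l'$, and $O(2^{-\max(l,l')})$ otherwise. Therefore, uniformly in $\vartheta$,
\[
\int_0^\vartheta p\,dq=\pm\frac{\vartheta}{32}+O(1/n).
\]

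Concatenate the loops with $n=4^m$, $m\ge m_0$, using alternating signs. Each loop is smooth. We can therefore sample the $m$th loop so finely that all partial Stieltjes sums are within $2^{-m}$ of the corresponding integrals, and that $\sum(|\Delta p_k|+|\Delta q_k|)^{1+1/m}\le2^{-m}$ on it. For large $m_0$, the sampled sequences satisfy $|p_k|,|q_k|\le1/10$ and $|Z_k|\le1/2$. Over each loop $t_k$ changes by $\pm\pi/16+o(1)$, so $\{t_k\}$ diverges.

By (\ref{ideal2}), $\sum_k|\bar e^k|^r<\infty$ for every $r>1$. By the triangle inequality, the $2$-variation seminorms of $\{p_k\}$ and $\{q_k\}$ are at most $C\sum_m2^{-m}$. Finally,
\[
\frac{\Delta p_k}{1+p_k}=\Delta\ln(1+p_k)+O(|\Delta p_k|^2),
\]
and the remainders are summable. So $\bar w$ has finite $2$-variation. The tolerances $2^{-k}$ preserve both properties.\eop

\noindent{\bf Example 3: a limit that is not a minimizer}

Let $A=\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and $b=(1,1)^\top$, so that $E=\{(1,1)^\top\}$. Take $y^k=(2,2^{-k})^\top$ and $x^0=y^0$. The operator $P$ is smooth near its fixed point $(2,0)^\top$. Hence $x^k=(2,0)^\top+O(2^{-k})$ and $e^k=O(2^{-k})$. So condition (\ref{opt}) can fail even for geometrically small perturbations that preserve positivity.

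\medskip\noindent{\bf Example 4: reconstruction while the counts accumulate}

Let $\xi^1,\xi^2,\dots$ be independent frames of Poisson counts with mean $b$. Run (\ref{pem}) with $e^k=0$ and
\[
b^k=\frac{\mathbf 1+\xi^1+\dots+\xi^k}{k+1}.
\]
The data errors have typical size $k^{-1/2}$, and $\sum_k\mathbb E|b^k-b|^2=\infty$. Almost surely, $|b^k-b|=O(k^{-0.4})$ by the law of the iterated logarithm, and $|\xi^k|=O(k^{0.1})$ by the Borel--Cantelli lemma. Hence $\Delta b^k=(\xi^{k+1}-b^k)/(k+2)=O(k^{-0.9})$.

We apply lemma \ref{osc}(3) with $p^k=b^{\min(k,n^2)}$ and $q^k=b^k-p^k$. It gives $\sigma_n(\mathbf b)=O(n^{-0.8})$, so $\Omega(\mathbf b)<\infty$. All $\lambda_j$ are zero. By theorem \ref{main}, the images converge almost surely to a minimizer for the noise-free data $b$, whether or not that minimizer is unique.

\section{Conclusions and Discussions}\label{s5}

We have separated the convergence of the perturbed EM iteration into three questions. Positivity and vanishing suffice for the convergence of the projections. Condition (\ref{opt}) decides whether the limiting K-L distance is minimal. Square summability of the oscillation numbers gives convergence of the images, and this bound cannot be relaxed for any system with more than one minimizer. These conditions include the sequences of \cite[Theorem 2.3]{LZ}, admit nonsummable perturbations, and can be enforced without knowing the limit.

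Some questions remain. Unlike the decreasing condition (\ref{lz}), our conditions do not make the K-L distance monotone. We have not proved that algorithm \ref{alg} reaches a smaller value of $\phi$ than the classic EM algorithm, and we have not tested it numerically. The constants in lemmas \ref{lin} and \ref{lift} may be very large, and it would be useful to estimate them for the matrices that occur in SPECT.

\end{document}
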